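# Minimax Collective Regret for Multi-Task Reinforcement Learning in Tabular MDPs with Similar Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies $M$ players who learn simultaneously in episodic tabular Markov decision processes (MDPs) whose models differ by at most $\epsilon$ per step. Over a horizon $H$ these differences can add up to $H\epsilon$. The known upper and lower bounds disagree by this factor $H$ about which actions can be ruled out with shared data, and Zhang and Wang (2021) left the discrepancy open. We resolve it with two algorithms. MT-MIN-VI shares the exploration of every action whose gap, for the player concerned, exceeds $28\epsilon$. It attains the minimax collective regret up to logarithmic factors and a lower-order term. MT-MIX-VI treats tasks whose minimum gap $\Delta$ lies between the orders $\epsilon$ and $H\epsilon$. There the optimal cost per player is $\tilde\Theta(H^2S\epsilon/\Delta^2)$ with $S$ states, independently of the number of actions. We prove matching lower bounds, and we show that the conjectured smaller threshold fails if one keeps the original definition of subpar pairs.

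## 1 Introduction

Reinforcement learning (RL) agents are often deployed as a fleet, in environments that are similar but not identical. Sharing trajectories reduces variance and introduces bias. In a bandit problem this bias enters once per round. In an MDP it enters at every step and can accumulate.

Zhang and Wang (2021) formalized this setting with $M$ players, $K$ episodes and a known dissimilarity $\epsilon$. Let $\mathcal I(\tau)$ be the set of *subpar* state-action pairs, meaning those whose gap exceeds $\tau$ for some player. Their algorithm has collective regret

$$\tilde{\mathcal O}\Big(MH\sqrt{|\mathcal I(\tau)^c|K}+H\sqrt{|\mathcal I(\tau)|MK}+MH^4S^2A\Big),\qquad \tau=96H\epsilon. \tag{1}$$

Subpar pairs are thus explored once for the group, and all other pairs once per player. Their lower bounds use a threshold of order $\epsilon$, so the two sides match only for constant $H$. They conjectured that the upper bound holds with the smaller threshold and left this open. We know of no later work that closes the gap.

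Recently, Wu et al. (2026) encountered cumulative bias in a different problem, where a single agent holds offline data from a shifted MDP. Their algorithm charges the bias bound in proportion to the weight of the foreign samples, and takes the minimum of this fused estimate and a purely online one. We bring both devices to the multi-task problem and ask:

> *How much must each player explore on its own when gaps exceed the one-step bias $\epsilon$ but not the cumulative bias $H\epsilon$?*

Our contributions are as follows.

- **The minimax rate.** We determine the collective regret as a function of $\epsilon$ and of the number of pairs with gap at most $28\epsilon$. We also reduce the lower-order term from $MH^4S^2A$ to $HSA(M+S)$.
- **The conjecture.** A threshold of order $\epsilon$ is valid when each player's own gaps are used. With the original "for some player" definition, even the threshold $H\epsilon/4$ is impossible.
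- **The price of cumulative bias.** When all positive gaps are at least $\Delta$ and optimal actions are unique, there are three regimes. In the middle one, each player pays $\tilde\Theta(H^2S\epsilon/\Delta^2)$. The previous guarantee there was $\tilde{\mathcal O}(H^3SA/\Delta)$.

| Setting | Upper and lower bound |
|---|---|
| At most $\Lambda$ pairs of gap $\le28\epsilon$ per player | $\min\{H\sqrt{SAMK},\,H^2SA/\epsilon\}+MH\min\{\sqrt{\Lambda K},\,K\epsilon\}$ |
| Gap $\Delta$, with $\epsilon\gtrsim\Delta$ | $MH^2SA/\Delta$ |
| Gap $\Delta$, with $\Delta/H\lesssim\epsilon\lesssim\Delta$ | $H^2SA/\Delta+MH^2S\epsilon/\Delta^2$ |
| Gap $\Delta$, with $\epsilon\lesssim\Delta/H$ | $H^2SA/\Delta$ |

*Table 1: Minimax collective regret, omitting logarithmic factors and lower-order terms. The exact parameter ranges are given in Theorems 1–5.*

## 2 Related Work

### 2.1 Single-Task Online RL

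Our bonus is a variant of the monotone bonus of Zhang, Ji and Du (2021). Gap-dependent analysis by clipping is due to Simchowitz and Jamieson (2019). Dann et al. (2021) showed that surpluses may be clipped at a constant fraction of the gap, and that only steps from the first mistake onward matter. Their observation is what lowers the threshold in Theorems 1 and 2. For a single task, an $H^2$ gap-dependent bound is known (Chen et al., 2025). Our lower-order term adapts the union bound over update times of Zhang, Chen, Lee and Du (2024).

### 2.2 Multi-Task and Hybrid RL

The closest work is Zhang and Wang (2021), whose algorithm already takes the minimum of individual and aggregate estimates. Feng et al. (2019) use an approximate model to discard actions whose gap exceeds the cumulative bias. The savings of Wu et al. (2026) require a condition of the same kind, while Qu et al. (2025) assume that the shift is separable. In federated RL, Labbi et al. (2025) learn one common policy for heterogeneous agents, and Woo et al. (2026) personalize across rewards.

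### 2.3 Multi-Task and Hybrid Bandits

Wang et al. (2021) introduced subpar arms, together with weighted estimates that charge the bias by the weight of foreign data. Cheung and Lyu (2024) proposed the MIN-UCB rule for biased offline data. In bandits the two thresholds coincide, so our middle regime does not arise.

## 3 Preliminaries

### 3.1 Notations

We write $[z]_+=\max\{z,0\}$. The mean and variance of $f$ under $P$ are $Pf$ and $\mathbb V_P(f)$. The symbols $c$ and $\lesssim$ stand for absolute constants, which may change between occurrences. For a confidence level $\delta\in(0,1)$ we set

$$L=\log(4MSAK/\delta),\qquad \Gamma=HSA(M+S)L^2.$$

The notation $\tilde{\mathcal O}$ hides powers of $L$.

### 3.2 Multi-Task RL in Tabular MDPs

We use the model of Zhang and Wang (2021). The state space is partitioned into layers $\mathcal S_1,\dots,\mathcal S_H$, followed by $\mathcal S_{H+1}=\{\bot\}$. There are $S\ge H$ states **in total**, $A$ actions, and an initial distribution $\rho$ on $\mathcal S_1$.

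When player $p\in[M]$ uses the pair $x=(s,a)$, it receives a random reward in $[0,1]$ with mean $R_p(x)$ and moves to the next layer according to $P_{p,x}$. Both are unknown. Let $T_pV(x)=R_p(x)+P_{p,x}V$. The optimal value functions are $V_p^*$ and $Q_p^*$, and the gap is $\Delta_p(x)=V_p^*(s)-Q_p^*(x)$.

In each of $K$ episodes, every player generates one trajectory. Data are shared between episodes.

### 3.3 Regret Minimization

If player $p$ uses policy $\pi_p^k$ in episode $k$, the collective regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\sum_{p=1}^M\mathbb E_{s\sim\rho}\Big[V_p^*(s)-V_p^{\pi_p^k}(s)\Big].$$

### 3.4 Auxiliary Input: Dissimilarity Bound

The players know a number $\epsilon$ such that the instance is *$\epsilon$-dissimilar*: for all $p,q,x$,

$$|R_p(x)-R_q(x)|\le\epsilon,\qquad\|P_{p,x}-P_{q,x}\|_1\le\epsilon/H.$$

We define $\Lambda_p=|\{x:\Delta_p(x)\le28\epsilon\}|$. An instance is *$\Delta$-gapped* if every player has a unique optimal action in every state and all its other actions have gap at least $\Delta$. Optimal actions may differ between players.

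## 4 Algorithm and Theoretical Results

This section describes a common framework and then two rules for combining a player's own data with the pooled data.

### 4.1 A Unified Multi-Task Framework

Each pair $x$ has $M$ *own streams* of samples, one per player. It also has one *pooled stream*, which contains all samples at $x$, ordered by episode and then by player. Batch $j\ge0$ of a stream consists of its samples numbered $2^j,\dots,2^{j+1}-1$.

Consider a batch $B$ of size $n$. Let $\hat P$ be its empirical next-state distribution and let $\hat R=\lceil\text{total reward in }B\rceil/n$. With $\iota=c_0L$ for a large absolute constant $c_0$, define

$$F_B(V)=\hat R+\hat PV+2\sqrt{\frac\iota n}+\inf_{0<\lambda\le1/(4H)}\Big\{\lambda\mathbb V_{\hat P}(V)+\frac{\iota}{\lambda n}\Big\}.$$

Let $B$ be the last own batch of $p$ at $x$ completed before the current episode, and $B'$ the last such pooled batch. Set

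$$Q^{\rm own}_{p,x}(V)=\min\{H,F_B(V)\},\qquad Q^{\rm pool}_x(V)=\min\Big\{H,\;F_{B'}(V)+2\epsilon+\frac{HS\iota}{|B'|}\Big\}.$$

Either quantity equals $H$ if the corresponding batch does not exist.

**Algorithm 1: Multi-Task Tabular MDP Framework.** In each episode $k$, each player $p$ proceeds as follows.

1. Set $V_p^k(\bot)=0$.
2. For $h=H,\dots,1$ and $s\in\mathcal S_h$, compute $Q_p^k(s,\cdot)$ by rule (2) or rule (3), and set $V_p^k(s)=\max_aQ_p^k(s,a)$.
3. Act greedily with respect to $Q_p^k$, then share the trajectory.

### 4.2 MT-MIN-VI for General Tasks

MT-MIN-VI keeps the smaller of the two optimistic estimates:

$$Q_p^k(x)=\min\big\{Q^{\rm own}_{p,x}(V_p^k),\;Q^{\rm pool}_x(V_p^k)\big\}. \tag{2}$$

#### 4.2.1 Instance-Independent Regret Upper Bound

**Theorem 1.** *On every $\epsilon$-dissimilar instance, with probability at least $1-\delta$, MT-MIN-VI satisfies*

$$\mathrm{Regret}(K)\le\tilde{\mathcal O}\Big(\min\Big\{H\sqrt{SAMK},\frac{H^2SA}{\epsilon}\Big\}+\sum_{p=1}^MH\min\big\{\sqrt{\Lambda_pK},\,K\epsilon\big\}+\Gamma\Big).$$

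**Remark 1.** Appendix C contains the proof. The gaps of two players differ by at most $4H\epsilon$ (Zhang and Wang, 2021, Lemma 2). Hence $\Lambda_p\le|\mathcal I(96H\epsilon)^c|$, and Theorem 1 implies (1). It also gives (1) with $\tau=28\epsilon$ once "subpar" means that the gap exceeds $\tau$ for *every* player. At thresholds well above $4H\epsilon$, the two quantifiers are interchangeable up to constants. Theorem 6 shows that at smaller thresholds they are not.

#### 4.2.2 Instance-Dependent Regret Upper Bound

**Theorem 2.** *Let $Z_p$ be the number of pairs with $\Delta_p(x)=0$, and let $\Delta_{p,\min}$ be the smallest positive gap of player $p$. With probability at least $1-\delta$, MT-MIN-VI satisfies*

$$\mathrm{Regret}(K)\lesssim H^2L^2\Bigg[\sum_p\Bigg(\frac{Z_p}{\Delta_{p,\min}}+\sum_{x:\,0<\Delta_p(x)\le28\epsilon}\frac1{\Delta_p(x)}\Bigg)+\sum_x\max_{p:\,\Delta_p(x)>28\epsilon}\frac1{\Delta_p(x)}\Bigg]+\Gamma,$$

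*where an empty maximum is zero and an empty minimum is infinite.*

**Remark 2.** Appendix D contains the proof. The corresponding bound of Zhang and Wang (2021) has the factor $H^3L$ and the threshold $96H\epsilon$. On a $\Delta$-gapped instance with $\epsilon\ll\Delta$, Theorem 2 still charges each player $H^2S/\Delta$. The next algorithm improves this.

### 4.3 MT-MIX-VI for Tasks with a Gap

Bonuses add linearly along a trajectory, whereas centered errors add in quadrature. To exploit this, MT-MIX-VI puts no bonus on a player's own data. As in the fused estimate of Wu et al. (2026), the bias is charged in proportion to the foreign weight. The difference is that the total weight is fixed, so that each own sample displaces a fixed share of the pooled estimate.

Let $n$ be the smaller of $n_0$ and the number of previous visits of $p$ to $x$. Let $(r_i,s_i')$ be the outcome of the $i$-th visit. The rule is

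$$Q_p^k(x)=\min\Big\{H,\;\frac1{n_0}\sum_{i=1}^n\big(r_i+V_p^k(s_i')\big)+\Big(1-\frac n{n_0}\Big)Q_x^{\rm pool}(V_p^k)\Big\}. \tag{3}$$

If $\epsilon>\Delta/(112H)$, we take $n_0=\lceil c_1H^2L(1+S\Delta)/\Delta^2\rceil$ for a large absolute constant $c_1$. Otherwise we take $n_0=\infty$, so that only the pooled estimate is used.

The weight of a sample never changes after it arrives. The error accumulated along the optimal policy is therefore a martingale, even though the visit counts are adaptive. The estimates are optimistic only up to a fraction of $\Delta$, in the spirit of the quasi-optimism of Lee and Oh (2025).

**Theorem 3.** *Let $0<\Delta\le1$ and $\epsilon\le\Delta/32$. On every $\epsilon$-dissimilar, $\Delta$-gapped instance, with probability at least $1-\delta$, MT-MIX-VI satisfies*

$$\mathrm{Regret}(K)\lesssim\frac{H^2SAL^2}{\Delta}+\mathbb 1\Big\{\epsilon>\frac{\Delta}{112H}\Big\}\frac{MH^2SL\,\epsilon}{\Delta^2}(1+S\Delta)+\Gamma.$$

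**Remark 3.** Appendix E contains the proof. The middle term is of order $MSn_0\epsilon$. Each player pays the one-step bias on its first $n_0$ visits to each of its $S$ optimal pairs. On suboptimal pairs, the gap absorbs the bias.

## 5 Lower Bound

Throughout this section $H\ge8$, $S\ge4H$ and $A\ge2$, except that Theorem 6 chooses its own $S$ and $A$. The algorithm may know all parameters.

### 5.1 General Tasks

**Theorem 4 (Instance-Independent Regret Lower Bound).** *Let $K\ge SA$, $2S\le\Lambda\le SA$ and $0<\epsilon\le1/120$. For every algorithm there is an $\epsilon$-dissimilar instance with $\max_p\Lambda_p\le\Lambda$ on which*

$$\mathbb E[\mathrm{Regret}(K)]\gtrsim\min\Big\{H\sqrt{SAMK},\frac{H^2SA}\epsilon\Big\}+MH\min\big\{\sqrt{\Lambda K},K\epsilon\big\}.$$

**Remark 4.** The proof is in Appendix F. This matches every term of Theorem 1 other than $\Gamma$, with the same threshold $28\epsilon$ on both sides.

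### 5.2 Tasks with a Gap

**Theorem 5 (Gap-Dependent Regret Lower Bound).** *Let $0<\Delta\le1/4$ and $K\ge H^2SA/\Delta^2$. For every algorithm there is an $\epsilon$-dissimilar, $\Delta$-gapped instance on which*

$$\mathbb E[\mathrm{Regret}(K)]\gtrsim\frac{H^2SA}\Delta+\mathbb 1\Big\{\frac{44\Delta}H\le\epsilon\le\Delta\Big\}\frac{MH^2S\epsilon}{\Delta^2}+\mathbb 1\{\epsilon\ge10\Delta\}\frac{MH^2SA}\Delta.$$

**Remark 5.** The proof is in Appendix G. Suppose also that $\Delta\le1/\max\{S,A\}$, and apply Theorems 2 and 3 with $\delta=1/(2MKH)$. The minimax expected regret is then

$$\begin{cases}\tilde\Theta(MH^2SA/\Delta),&\epsilon\ge10\Delta,\\ \tilde\Theta(H^2SA/\Delta+MH^2S\epsilon/\Delta^2),&44\Delta/H\le\epsilon\le\Delta/32,\\ \tilde\Theta(H^2SA/\Delta)+\tilde{\mathcal O}(MHSA),&\epsilon\le\Delta/(112H).\end{cases}$$

In the first two cases $\Gamma$ is dominated, so no lower-order term remains. The constants are not optimized, and the middle range is nonempty only for large $H$.

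### 5.3 The Original Definition of Subpar Pairs

**Theorem 6.** *Fix any $H\ge8$. No algorithm has expected regret bounded by (1) on all $\epsilon$-dissimilar instances if the threshold $96H\epsilon$ is replaced by some $\tau\le H\epsilon/4$.*

**Remark 6.** The proof is in Appendix H. One atypical player can make almost every pair subpar without helping anyone else. For the original definition, the threshold of Zhang and Wang (2021) is therefore of the right order.

## 6 Conclusion

This paper closes the horizon gap in multi-task RL with similar tabular MDPs. The one-step bias determines which actions a player can rule out with shared data. Cumulative bias adds a separate cost of order $H^2S\epsilon/\Delta^2$ per player, which disappears once $H\epsilon$ is well below $\Delta$. We have not located the two transitions beyond constant factors, and we do not claim that $\Gamma$ is optimal. MT-MIX-VI takes $\Delta$ as an input, and attaining its rate without this knowledge remains open.

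## Appendix A. Notations

A *step* is a triple (episode, player, layer). We index steps by $t$ in lexicographic order. Policies are fixed within an episode, so we may regard the steps as executed in this order.

| Symbol | Meaning |
|---|---|
| $x_t=(s_t,a_t)$, $s_t'$ | Pair used at step $t$, and next state |
| $P_t$, $g_t$ | Kernel and gap of the acting player at $x_t$ |
| $\sigma_t^2$ | $1+\mathbb V_{P_t}(V_p^*)\le2H^2$, for the acting player $p$ |
| $w_t$ | Indicator that a positive gap occurred at or before $t$ in the same trajectory |
| $\mathcal R$, $N$ | $\sum_tg_t$, and the number of trajectories containing a positive gap |
| $\mathcal R_p$, $N_p$ | The same quantities for player $p$ |
| $n_t$, $m_t$ | Sizes of the own and pooled batches in use at $x_t$ |
| $J$, $\eta$ | $\lceil\log_2(MK+1)\rceil\lesssim L$, and the constant $1/80$ |

*Table 2: Notation for the proofs.*

A step is *regular* if its player has visited $x_t$ before and no pooled batch at $x_t$ is completed during the current episode. At most $MSA(J+1)$ steps are irregular. We write $\sum'$ for a sum over regular steps with $w_t=1$.

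A regular step that uses batch $j$ of a stream contributes a sample to batch $j+1$. So a batch $B$ is used by at most $2|B|$ regular steps. For all $p$ and $x$, this gives

$${\sum_{t\text{ of }p,\;x_t=x}}'\frac1{n_t}\le2J,\qquad{\sum_{x_t=x}}'\frac1{m_t}\le2J. \tag{4}$$

## Appendix B. Auxiliary Lemmas

**Lemma 1 (Freedman, 1975; see also Beygelzimer et al., 2011).** *Let $\xi_t$ be martingale differences with $|\xi_t|\le b$, and let $\Xi_\tau$ be the sum of their conditional variances up to time $\tau$. For fixed $\lambda\in(0,1/b]$, with probability at least $1-\delta'$,*

$$\sum_{t\le\tau}\xi_t\le\lambda\Xi_\tau+\lambda^{-1}\log(1/\delta')\quad\text{for all }\tau.$$

A union bound over dyadic $\lambda$ and both signs gives $|\sum_{t\le\tau}\xi_t|\lesssim\sqrt{\Xi_\tau L}+bL$ for $\tau\le MKH$. We apply these bounds to polynomially many martingales, with $\delta'=\delta/(4MSAK)^c$. The *good event* is that all of them hold, together with Lemma 4 in the case of MT-MIN-VI. It has probability at least $1-\delta$.

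The conditional mean of the sum of gaps along a trajectory is the regret of its policy, and that sum lies in $[0,H^2]$. Lemma 1 with $\lambda=1/(2H^2)$ therefore gives

$$\mathrm{Regret}(K)\le2\mathcal R+cH^2L\le2\mathcal R+c\Gamma. \tag{5}$$

The map $F_B$ is nondecreasing on functions with values in $[-H,H]$. Indeed, for $\lambda\le1/(4H)$, the derivative of $\hat PV+\lambda\mathbb V_{\hat P}(V)$ in $V(s)$ is $\hat P(s)\big(1+2\lambda(V(s)-\hat PV)\big)\ge0$.

**Lemma 2 (One-step bounds).** *Fix $p$ and $x$, and write $P=P_{p,x}$ and $\sigma^2=1+\mathbb V_P(V_p^*)$. Let $B$ be a completed batch of size $n$ at $x$ that is either an own batch of $p$ (set $\epsilon_B=0$) or pooled (set $\epsilon_B=\epsilon$). For $V$ with values in $[0,H]$, put*

$$Y=(V-V_p^*)-P(V-V_p^*),\quad v=PY^2,\quad X=Y+\frac{\eta Y^2}H,\quad\psi_B(V)=\hat PX-\frac{2\eta v}H.$$

*On the good event, the following hold for all such $p,x,B,V$.*

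*(a) If $\|U-V_p^*\|_\infty\le1$, then $F_B(U)+2\epsilon_B\ge Q_p^*(x)+\hat P(U-V_p^*)$.*

*(b) $F_B(V)-T_pV(x)\le3\epsilon_B+c\sigma\sqrt{L/n}+cHL/n+2\eta v/H+\psi_B(V)$.*

*(c) If $B$ is pooled, then $\psi_B(V)\le2\epsilon+cHSL/n$ and $\|\hat P-P\|_1\le(\epsilon+1/8)/H+HS\iota/n$.*

*Proof.* Let $\bar R$ and $\bar P$ be the averages, over the $n$ samples, of the mean reward and the kernel of the player who supplied the sample. Then $|\bar R-R_p(x)|\le\epsilon_B$, and for every $f$,

$$|(\bar P-P)f|\le\epsilon_B(\max f-\min f)/(2H). \tag{6}$$

Whether a step contributes to $B$ is known before its outcome is drawn. Lemma 1 thus gives $|\hat R-\bar R|\lesssim\sqrt{L/n}$ and

$$|(\hat P-\bar P)f|\lesssim\sqrt{\bar Pf^2\,L/n}+\|f\|_\infty L/n \tag{7}$$

when $f$ is a state indicator, $Y_*:=V_p^*-PV_p^*$, or $Y_*^2$.

Write $v_*=PY_*^2$, $\hat v_*=\mathbb V_{\hat P}(V_p^*)$ and $z=H\epsilon_B+H^2L/n$. By (6), (7) and the AM–GM inequality,

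$$|\hat PY_*|\le\epsilon_B/2+c\sqrt{(v_*+z)L/n},\qquad|\hat PY_*^2-v_*|\le v_*/4+cz.$$

Also $(\hat PY_*)^2\le H|\hat PY_*|\le v_*/4+cz$. Hence $v_*/2-cz\le\hat v_*\le2v_*+cz$. Any constant multiple of $\sqrt{zL/n}$ is at most $\epsilon_B/2+cHL/n$. Therefore

$$|\hat R+\hat PV_p^*-Q_p^*(x)|\le2\epsilon_B+c\sqrt{(1+\min\{v_*,\hat v_*\})L/n}+cHL/n, \tag{8}$$

with a constant that does not depend on $c_0$.

For a function of empirical variance $\hat v$, the infimum in $F_B$ lies between $\sqrt{\hat v\iota/n}+H\iota/n$ and $2\sqrt{\hat v\iota/n}+4H\iota/n$.

(a) We have $\mathbb V_{\hat P}(U)^{1/2}\ge\hat v_*^{1/2}-1$. So

$$F_B(U)\ge\hat R+\hat PU+(1+\hat v_*^{1/2})\sqrt{\iota/n}+H\iota/n.$$

For large $c_0$ the claim follows from (8).

(b) We have $\hat R+\hat PV-T_pV(x)=(\hat R+\hat PV_p^*-Q_p^*(x))+\hat PY$ and $\mathbb V_{\hat P}(V)^{1/2}\le\hat v_*^{1/2}+(\hat PY^2)^{1/2}$. Now combine (8) with

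$$2\sqrt{\hat v_*\iota/n}\le\epsilon_B+c\sigma\sqrt{L/n}+cHL/n,\qquad2\sqrt{\hat PY^2\,\iota/n}\le\eta\hat PY^2/H+cHL/n.$$

(c) Summing (7) over state indicators and using Cauchy–Schwarz gives, for every $f$,

$$|(\hat P-\bar P)f|\lesssim\sqrt{S\,\bar Pf^2\,L/n}+S\|f\|_\infty L/n. \tag{9}$$

Since $|X|\le2|Y|\le4H$, AM–GM yields $\hat PX\le\bar P(Y+2\eta Y^2/H)+cHSL/n$. The function in parentheses has $P$-mean $2\eta v/H$ and range of length at most $4H$. So (6) proves the first claim.

Taking $|f|\le1$ in (9) gives $\|\hat P-\bar P\|_1\le1/(8H)+cHSL/n$, with $c$ independent of $c_0$. This proves the second claim for large $c_0$. ∎

By (b) and (c), at a regular step of player $p$,

$$Q_{x_t}^{\rm pool}(V)-T_pV(x_t)\le7\epsilon+c\sigma_t\sqrt{\frac L{m_t}}+\frac{cHSL}{m_t}+\frac{2\eta}H\mathbb V_{P_t}(V-V_p^*). \tag{10}$$

**Lemma 3 (Potential bound).** *Assign to each trajectory a function $D$ with values in $[0,2H]$, determined before the trajectory starts, with $D(\bot)\le d_0$. Let $v_t=\mathbb V_{P_t}(D)$. On the good event, any numbers $y_t,u_t\ge0$ with $y_t+D(s_t)-P_tD\le u_t$ satisfy*

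$$\sum_tw_t\Big(y_t+\frac{v_t}{8H}\Big)\le2\sum_tw_tu_t+2d_0N+cHL.$$

*The same holds for the steps of a single player, with $N_p$ in place of $N$.*

*Proof.* Let $\varphi(z)=z+z^2/(4H)$. On $[0,2H]$ we have $1\le\varphi'\le2$. The mean value theorem gives $\varphi(D(s_t))-\varphi(P_tD)\le2u_t-y_t$. Also $P_t\varphi(D)=\varphi(P_tD)+v_t/(4H)$. Therefore

$$y_t+\frac{v_t}{4H}\le2u_t+\big[P_t\varphi(D)-\varphi(D(s_t'))\big]+\big[\varphi(D(s_t'))-\varphi(D(s_t))\big].$$

Multiply by $w_t$ and sum. The steps with $w_t=1$ form a final segment of each trajectory, so the second bracket telescopes to at most $2d_0N$.

The weight $w_t$ is known before $s_t'$ is drawn. The first bracket is a martingale difference bounded by $3H$, with conditional variance at most $4v_t$. Lemma 1 with $\lambda=1/(32H)$ bounds its weighted sum by $\sum_tw_tv_t/(8H)+cHL$. ∎

In applications we clip $D$ to $[0,2H]$, which has no effect on the good event. The choice $D=H-V_p^*$ with $y_t=u_t=0$ gives

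$$\sum_tw_t\sigma_t^2\lesssim H^2(N+L),\qquad\sum_{t\text{ of }p}w_t\sigma_t^2\lesssim H^2(N_p+L).$$

Combining this with (4) and Cauchy–Schwarz, for any set $\mathcal X$ of pairs,

$${\sum_t}'\sigma_t\sqrt{\frac L{m_t}}\lesssim HL\sqrt{SA(N+L)},\qquad{\sum_{t\text{ of }p,\;x_t\in\mathcal X}}'\sigma_t\sqrt{\frac L{n_t}}\lesssim HL\sqrt{|\mathcal X|(N_p+L)}. \tag{11}$$

## Appendix C. Proof for Instance-Independent Regret Upper Bound

The next lemma avoids paying an extra factor $S$ for every player. It adapts the profile argument of Zhang, Chen, Lee and Du (2024). Pooled batches are not i.i.d., so we include their contents in the profile.

**Lemma 4.** *For MT-MIN-VI, let $\psi_t=\psi_B(V_p^k)$, where $B$ is the own batch in use at step $t$. With probability at least $1-\delta/2$, we have $\sum'_t[\psi_t]_+\lesssim\Gamma$.*

*Proof.* Draw in advance, for every $(p,x)$, an independent infinite tape of i.i.d. outcomes. The $i$-th visit of $p$ to $x$ reads entry $i$. A *profile* specifies:

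- for each batch of index below $J$, the episode in which it is completed, or "never";
- for each pooled batch, its next-state counts and its rounded total reward;
- for each own batch, one marked episode, or "none".

There are $O(SA(M+S)J)$ entries, each with at most $MK+1$ values. The logarithm of the number of profiles is therefore $O(SA(M+S)L^2)$.

Fix a profile. Define all $V_p^k$ by (2), reading pooled batches and completion times from the profile and own batches from the tapes. Then $V_p^k$ on $\mathcal S_{h+1}$ depends only on the tapes of layers after $h$.

Let $B$ be an own batch of $p$ in layer $h$ with mark $k$. Given those later tapes, $|B|\psi_B(V_p^k)$ is a sum of $|B|$ independent copies of $X(s')-2\eta v/H$. With $\lambda=\eta/(4H)$ we have $|\lambda X|\le1$, and so

$$\mathbb Ee^{\lambda X}\le1+\lambda\eta v/H+4\lambda^2v\le e^{2\lambda\eta v/H}.$$

Distinct own batches use disjoint tape entries. Integrating out layer 1, then layer 2, and so on, gives $\mathbb E\exp(\lambda\sum_B|B|\psi_B)\le1$, where the sum is over marked batches. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every profile satisfies $\sum_B|B|\psi_B\lesssim\Gamma$.

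Now take the profile of the actual run. For each own batch, mark the episode of its regular use with the largest $\psi_t$, provided that this value is positive. A batch is used by at most $2|B|$ regular steps, and the claim follows. ∎

*Proof of Theorem 1.* Backward induction, monotonicity of $F_B$, and Lemma 2(a) with $U=V_p^*$ give $V_p^k\ge V_p^*$. Set $D=V_p^k-V_p^*$ and $E_t=Q_p^k(x_t)-T_pV_p^k(x_t)$. The action is greedy, so

$$D(s_t)-P_tD=E_t-g_t.$$

Apply Lemma 3 with $d_0=0$, $y_t=g_t/2$ and $u_t=[E_t-g_t/2]_+$. At irregular steps $u_t\le3H$, which contributes $O(\Gamma)$. At regular steps, Lemma 2(b) and (10) give

$$E_t\le\beta_t+\frac{2\eta v_t}H+[\psi_t]_++\frac{cHL}{n_t}+\frac{cHSL}{m_t},\qquad\beta_t:=\min\Big\{c\sigma_t\sqrt{\frac L{n_t}},\;7\epsilon+c\sigma_t\sqrt{\frac L{m_t}}\Big\}.$$

Since $4\eta\le1/8$, the variance term is absorbed by the left side of Lemma 3. The last three terms sum to $O(\Gamma)$ by Lemma 4 and (4). As $w_tg_t=g_t$, we obtain

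$$\mathcal R\le4{\sum_t}'[\beta_t-g_t/2]_++c\Gamma. \tag{12}$$

Let $\mathcal P=\{p:\sqrt{\Lambda_pK}\le K\epsilon\}$. For steps of a player $p\in\mathcal P$ with $g_t\le28\epsilon$, use the first branch of $\beta_t$. By (11), these steps contribute $O(HL\sqrt{\Lambda_p(K+L)})$.

For all remaining steps use the second branch. Either $p\notin\mathcal P$ or $g_t>28\epsilon$, so

$$[\beta_t-g_t/2]_+\le14\epsilon\,\mathbb 1\{p\notin\mathcal P\}+\big[c\sigma_t\sqrt{L/m_t}-7\epsilon\big]_+.$$

The first term sums to at most $14HK\epsilon$ for each $p\notin\mathcal P$. The second sums to $O(HL\sqrt{SA(MK+L)})$ by (11). It also sums to $O(H^2SAL^2/\epsilon)$, by (4) and the inequality $[y-z]_+\le y^2/(4z)$.

The contributions of the additive $L$ under the square roots total $O(\Gamma)$. Inequality (5) completes the proof. ∎

## Appendix D. Proof for Instance-Dependent Regret Upper Bound

*Proof of Theorem 2.* Split the sum in (12) according to $g_t$.

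If $g_t>28\epsilon$, then $7\epsilon\le g_t/4$. Hence

$$[\beta_t-g_t/2]_+\le\big[c\sigma_t\sqrt{L/m_t}-g_t/4\big]_+\lesssim\frac{H^2L}{m_tg_t}.$$

If $0<g_t\le28\epsilon$, the first branch of $\beta_t$ gives the bound $cH^2L/(n_tg_t)$. By (4), these two cases produce the two sums over $x$ in the theorem.

For the steps of $p$ with $g_t=0$, use the first branch, (11), and $N_p\le\mathcal R_p/\Delta_{p,\min}$. Their contribution to the right side of (12) is at most

$$cHL\sqrt{Z_p(N_p+L)}\le\frac{\mathcal R_p}2+\frac{cH^2L^2Z_p}{\Delta_{p,\min}}+cHSAL^2.$$

Sum over $p$, subtract $\mathcal R/2$ from both sides, and apply (5). ∎

## Appendix E. Proof for the Regret Upper Bound of MT-MIX-VI

Put $\theta=\Delta/96$. Fix a player and an episode, and omit their indices. Let $\pi^*$ be the player's optimal policy. For a pair $x$ with kernel $P$, and with $n$ as in (3), define

$$\alpha=\frac n{n_0},\qquad e(x)=\frac1{n_0}\sum_{i\le n}\big(r_i+V^*(s_i')-Q^*(x)\big),\qquad\mu f=\frac1{n_0}\sum_{i\le n}\big(f(s_i')-Pf\big).$$

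All three vanish when $n_0=\infty$. For every $f$,

$$\frac1{n_0}\sum_{i\le n}\big(r_i+f(s_i')\big)=\alpha\,Tf(x)+e(x)+\mu(f-V^*). \tag{13}$$

Let $d_s(x)$ be the probability that $\pi^*$, started at $s$, uses $x$. Define the accumulated error $G(s)=\sum_xd_s(x)e(x)$, with $G(\bot)=0$.

**Lemma 5.** *If $c_1$ is large enough, the following hold on the good event for all players, episodes, states and pairs.*

*(a) $|e(x)|\le\theta$ and $|G(s)|\le\theta$.*

*(b) $|\mu f|\le\theta/H$ whenever $\|f\|_\infty\le4\theta$.*

*(c) $|\mu f|\le\eta\mathbb V_P(f)/H+\theta/H$ whenever $f$ takes values in $[0,2H]$.*

*Proof.* We may assume $n_0<\infty$. As the player's steps proceed, $G(s)$ is a martingale. Each of the first $n_0$ visits to $x$ adds a centered term with the deterministic weight $d_s(x)/n_0$, and later visits add nothing. The increments are at most $H/n_0$ in absolute value. The total conditional variance is at most

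$$\frac1{n_0}\sum_xd_s(x)^2\,\mathrm{Var}\big(r+V^*(s')\mid x\big)\le\frac1{n_0}\sum_xd_s(x)\,\mathrm{Var}\big(r+V^*(s')\mid x\big)\le\frac{H^2}{n_0}.$$

The last step holds because the second sum is the variance of the return of $\pi^*$ from $s$. The martingale $e(x)$ obeys the same bounds. Lemma 1 and $n_0\ge c_1H^2L/\Delta^2$ give (a).

Apply Lemma 1 to each state indicator and sum as in (9). For every $f$,

$$|\mu f|\lesssim\sqrt{S\,Pf^2\,L/n_0}+S\|f\|_\infty L/n_0.$$

Since $SL/n_0\le\Delta/(c_1H^2)$ and $\Delta\le1$, this gives (b). For (c), note that $\mu f=\mu(f-Pf)$. Hence $|\mu f|\lesssim H^{-1}\sqrt{\mathbb V_P(f)\Delta/c_1}+\Delta/(c_1H)$, and AM–GM finishes the proof. ∎

*Proof of Theorem 3.* We compare the algorithm's value function $V$ with the reference function

$$U(s)=V^*(s)+G(s)-\theta-\frac{2\theta(H+1-h)}H,\qquad s\in\mathcal S_h,\ h\in[H+1].$$

By Lemma 5(a), $V^*-4\theta\le U\le V^*$. For $x=(s,a)$,

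$$TU(x)+e(x)-U(s)=-\Delta_p(x)+\frac{2\theta}H+\big[e(x)+PG-G(s)\big]. \tag{14}$$

The bracket vanishes if $a=\pi^*(s)$ and is at most $3\theta$ otherwise.

*Approximate optimism.* Lemma 2(a) and (c), together with $4\theta\le1$, $\epsilon\le1/8$ and $TU\le H$, give

$$Q_x^{\rm pool}(U)\ge TU(x)-\theta/H.$$

Here the term $HS\iota/|B'|$ of the pooled estimate covers the corresponding term in Lemma 2(c). The inequality is trivial if no pooled batch exists.

We show $V\ge U$ by backward induction. It holds at $\bot$. Suppose that it holds on $\mathcal S_{h+1}$, and take $x=(s,\pi^*(s))$ with $s\in\mathcal S_h$. By monotonicity, (13) and Lemma 5(b), the second entry of the minimum in (3) is at least $TU(x)+e(x)-2\theta/H$. By (14) this equals $U(s)$, which is at most $H$. Hence $V(s)\ge U(s)$.

*One-step inequality.* Let $D=V-U$, so that $0\le D\le2H$ and $D(\bot)=\theta$. Put $v_t=\mathbb V_{P_t}(D)$. Since $V-V^*=D+(U-V^*)$, Lemma 5 gives

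$$\mu(V-V^*)\le\frac{\eta v_t+2\theta}H,\qquad\mathbb V_{P_t}(V-V^*)\le2v_t+2\theta^2.$$

At a regular step, (3), (10) and (13) therefore imply

$$V(s_t)\le TV(x_t)+e(x_t)+\frac{3\theta+5\eta v_t}H+7\epsilon(1-\alpha_t)+c\sigma_t\sqrt{\frac L{m_t}}+\frac{cHSL}{m_t},$$

where $\alpha_t$ is the value of $\alpha$ at step $t$.

Write $TV=TU+P_tD$ and substitute (14). If $g_t>0$, then $7\epsilon+3\theta\le\Delta/4\le g_t/4$. We obtain

$$\frac{g_t}2+D(s_t)-P_tD\le\frac{5\theta+5\eta v_t}H+\frac{cHSL}{m_t}+\begin{cases}7\epsilon(1-\alpha_t)+c\sigma_t\sqrt{L/m_t},&g_t=0,\\ cH^2L/(m_t\Delta),&g_t>0.\end{cases}$$

The second case uses $[c\sigma_t\sqrt{L/m_t}-g_t/4]_+\lesssim H^2L/(m_t\Delta)$. At an irregular step the left side is at most $3H$.

*Summation.* Apply Lemma 3 with $d_0=\theta$. The variance terms cancel because $10\eta=1/8$. By (4) and (11),

$$\frac{\mathcal R}2\le12\theta N+14\epsilon{\sum_{g_t=0}}'(1-\alpha_t)+cHL\sqrt{SA(N+L)}+\frac{cH^2SAL^2}\Delta+c\Gamma.$$

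The instance is $\Delta$-gapped, so $N\le\mathcal R/\Delta$. The first term is then at most $\mathcal R/8$. The third is at most $\mathcal R/8+cH^2SAL^2/\Delta+c\Gamma$.

It remains to bound the second term. If $\epsilon\le\Delta/(112H)$, it is at most $14\epsilon HN\le\mathcal R/8$. Otherwise it is at most $14\epsilon MSn_0$, because each player has $S$ optimal pairs and $\alpha_t=1$ after $n_0$ visits. Rearranging and applying (5) proves the theorem. ∎

## Appendix F. Proof for Instance-Independent Regret Lower Bound

Our instances use states that leak into a good or a bad track, as in Xie et al. (2021) and Wu et al. (2026). We vary the length of the leaking segment to control the one-step dissimilarity.

*Common structure.* There are two deterministic tracks, good and bad, each with one state in every layer $2,\dots,H$. Each state has *active* actions $1,\dots,A'$, where $A'=1$ unless stated otherwise. An active action pays $1/2$, except that it pays $1$ on the good track in the last $\lfloor H/2\rfloor$ layers.

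Every inactive action moves like action 1 and pays $1/2$ less, so its gap is at least $1/2$. Unused states are unreachable and placed in layer $H$.

Let $W=\lfloor H/2\rfloor/2$, so that $\max\{2,H/5\}\le W\le H/4$. Entering the good track rather than the bad one, by layer $\lfloor H/2\rfloor+1$, is worth exactly $W$.

A *chain* of length $\ell$ consists of states $z_1,\dots,z_\ell$ in consecutive layers, none later than $\lfloor H/2\rfloor$. At $z_i$ a coin is tossed with probability $1/(2\ell-i+1)$, whatever the action. Heads leads to the good track and tails to the bad track. Without a toss the player moves to $z_{i+1}$, or to the bad track if $i=\ell$.

A player entering the chain thus tosses at each $z_i$ with probability $1/(2\ell)$. A coin is either fair or *biased*, with heads probability $1/2+\gamma$, where $0<\gamma\le1/4$. Changing the coin changes the kernel by at most

$$2\gamma/(\ell+1)\quad\text{in }\ell_1\text{ distance}. \tag{15}$$

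*Hard instances.* Each family has $d$ *contexts*, and each context has one *special* active action.

- **Family I.** There are $d/\ell$ chains starting in layer 1, and the initial state is uniform over their first states. Every chain state is a context with $A'\ge2$ active actions. The coin is biased exactly when the special action is used.
- **Family II.** The contexts are $d$ equally likely initial states with $A'=2$. The two active actions lead to two separate chains. All coins are biased on the chain of the special action, and fair on the other.

In Family II, and in Family I with $\ell=1$, optimal actions are unique. Every non-special active action at a context has gap $W\gamma/2$.

**Lemma 6.** *Draw the special actions independently and uniformly. In either family, any single learner that plays $T$ episodes has expected regret $\gtrsim H\gamma\min\{T,dA'/\gamma^2\}$.*

*Proof.* We follow the bandit argument of Auer et al. (2002). Attribute each toss to a context: the state where it occurs in Family I, and the initial state in Family II. The occurrence, layer and context of a toss do not depend on the actions, so we may draw them in advance. The number $T_i$ of tosses in context $i$ is $\mathrm{Bin}(T,1/(2d))$.

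Count inactive actions as action 1. The expected regret is at least $W\gamma$ times the expected number of tosses for which a non-special action was chosen at the context.

Fix $i$, and condition on the advance draws and on the other special actions. Let $n_*=\lfloor A'/(32\gamma^2)\rfloor\ge1$ and $n=\min\{T_i,n_*\}$. Let $\mathbb P_j$ be the law of the history up to the $n$-th toss in context $i$ when $j$ is special there. Let $\mathbb P_0$ be this law when all coins of context $i$ are fair.

Since $\mathrm{kl}(1/2,1/2+\gamma)\le4\gamma^2$, the chain rule gives $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\gamma^2n$. By Pinsker's and Jensen's inequalities, the expected number of these $n$ tosses that follow the special action, averaged over $j$, is at most

$$n\big(1/A'+\sqrt{2\gamma^2n/A'}\big)\le3n/4.$$

Finally, let $Z\sim\mathrm{Bin}(\min\{T,2dn_*\},1/(2d))$, whose mean is $\zeta=\min\{T/(2d),n_*\}$. We have $\min\{Z,n_*\}\ge Z-Z^2/(4n_*)$ and $\mathbb EZ^2\le\zeta^2+\zeta\le2\zeta n_*$. Since $T_i$ stochastically dominates $Z$, it follows that $\mathbb E\min\{T_i,n_*\}\ge\zeta/2$. Summing over $i$ gives regret at least $W\gamma d\zeta/8$. ∎

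We use Lemma 6 in two ways.

- *Identical players* share their special actions. The group can be simulated by one learner with $T=MK$.
- *Independent players* draw their special actions independently. Given the other players' MDPs, player $p$ can simulate the rest of the group. The lemma then applies to each player with $T=K$.

In both cases, some fixed instance has regret at least the average.

*Proof of Theorem 4.* First take independent players in Family I, with

$$\ell=\lfloor H/2\rfloor,\quad d=\ell\Big\lfloor\frac{S-2H}\ell\Big\rfloor,\quad A'=\lfloor\Lambda/S\rfloor,\quad\gamma=\tfrac14\min\big\{\epsilon,\sqrt{\Lambda/K}\big\}.$$

By (15), kernels differ by at most $4\gamma/H\le\epsilon/H$. Inactive actions have gap at least $1/2>28\epsilon$, so $\Lambda_p\le SA'\le\Lambda$. Also $d\ge S/4$ and $dA'\ge\Lambda/8$, so $dA'/\gamma^2\ge K$. Lemma 6 gives regret $\gtrsim MHK\gamma$, which is the second term.

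Next take identical players in Family I, with

$$\ell=1,\quad d=S-2H,\quad A'=A,\quad\gamma=\max\Big\{\frac{60\epsilon}W,\;\frac14\sqrt{\frac{SA}{MK}}\Big\}\le\frac14.$$

All positive gaps are at least $30\epsilon$, so $\Lambda_p=S$. Since $MK\ge SA/(16\gamma^2)$, Lemma 6 gives regret $\gtrsim HSA/\gamma$, which is the first term. The larger of the two bounds is at least half their sum. ∎

## Appendix G. Proof for Gap-Dependent Regret Lower Bound

*Proof of Theorem 5.* Set $\gamma=2\Delta/W$. Then $\gamma\le1/4$ and $8\Delta/H\le\gamma\le10\Delta/H$. All instances below are $\Delta$-gapped. Since $K\ge dA'/\gamma^2$, each application of Lemma 6 gives regret $\gtrsim H^2dA'/\Delta$.

Take Family I with $\ell=1$, $d=S-2H$ and $A'=A$. Identical players give $H^2SA/\Delta$. If $\epsilon\ge10\Delta$, independent players are $\epsilon$-dissimilar by (15), and they give $MH^2SA/\Delta$.

Now let $44\Delta/H\le\epsilon\le\Delta$. Take independent players in Family II, with

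$$\ell=\lceil20\Delta/\epsilon\rceil,\qquad d=\Big\lfloor\frac{S-2H}{2\ell+1}\Big\rfloor.$$

The chains fit in the allowed layers because $\ell+1\le22\Delta/\epsilon\le H/2$. By (15), kernels differ by at most $20\Delta/(H\ell)\le\epsilon/H$. Since $2\ell+1\le H\le S-2H$, we have $d\gtrsim S\epsilon/\Delta$. The regret is therefore $\gtrsim MH^2S\epsilon/\Delta^2$. Taking the largest applicable bound proves the theorem. ∎

## Appendix H. Proof for the Original Definition of Subpar Pairs

*Proof of Theorem 6.* Fix $H$ and let $n$ be large. Set

$$M=A=n+1,\qquad K=n^2,\qquad\gamma=n^{-1/2},\qquad\epsilon=H\gamma.$$

Take independent players in Family I with $\ell=d=1$ and $A'=n$, and with no unused states.

At the initial state, let action $n+1$ pay $1/2$ and lead to a third deterministic track. On that track action 1 pays

$$\frac12+\frac W{4(H-1)}\mp\frac\epsilon2,$$

with the minus sign for players $1,\dots,n$ and the plus sign for player $n+1$. The other actions pay $1/2$ less. For large $n$ all rewards lie in $[0,1]$. The instance is $\epsilon$-dissimilar by (15), and $S=3H-2$.

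At the initial state, actions $1,\dots,n$ have value $H/2+W/4$, plus $W\gamma/2\le\epsilon/8$ for the special one. Action $n+1$ has value $H/2+W/4\mp(H-1)\epsilon/2$.

Thus actions $1,\dots,n$ have gap above $H\epsilon/4$ for the last player, and action $n+1$ has gap above $H\epsilon/4$ for the others. Inactive actions have gap $1/2$, which exceeds $H\epsilon/4$ for large $n$. Hence $|\mathcal I(\tau)^c|\le3H$ for every $\tau\le H\epsilon/4$. With $H$ fixed, the bound (1) is then $O(n^2\operatorname{polylog}n)$.

For players $1,\dots,n$, action $n+1$ is worse than action 1 and reveals nothing about the special action. Lemma 6 therefore still applies to each of them. The collective regret is

$$\gtrsim n\,H\gamma\min\{n^2,n/\gamma^2\}=Hn^{5/2},$$

which contradicts (1) for large $n$. ∎
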